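\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\Rr}{{\mathbb{R}}}
\newcommand{\Zz}{{\mathbb{Z}}}
\def\dt{{\rm d}t}
\def\leq{\leqslant}
\def\geq{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}
\title{Collision-Free Time Coordination of UAV Systems on Intersecting Paths with Bounded Local Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unmanned Aerial Vehicles (UAVs) on intersecting paths cannot always be both synchronized and safe, and a delay that resolves one conflict may create others. We bound the synchronization that must be given up when the vehicles follow their paths exactly and adjust only their pace. Suppose that each potential encounter has bounded duration and is resolved by a time offset $\delta$. Suppose also that in every time window a UAV has at most $\Delta$ encounters, boundedly many with the same partner. Given $\eta>0$, let the window exceed the time of one avoidance maneuver by a large factor, which is bounded independently of $\Delta$. We prove that all collisions can then be avoided, within the pace and acceleration limits, with coordination error at most $(2+\eta)\Delta\delta$, whatever the size of the fleet and the length of the mission. If the nominal time differences at encounters are multiples of $\delta$, the bound is $(1+\eta)\Delta\delta$, and the constant $1$ cannot be lowered. The schedule needs a lead time and a look-ahead of $O(\Delta)$ windows. We also construct corridors of delays within which every Nash equilibrium of the time-coordination game is collision-free, once the collision penalty exceeds a threshold that is independent of the fleet size and the communication network. An equilibrium exists when the coupling is symmetric.
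\end{abstract}

\section{Introduction}

Teams of Unmanned Aerial Vehicles (UAVs) are used for mapping, inspection and surveillance, and many such missions require a common schedule. Cooperative path following \cite{kaminer} meets this requirement by separating space from time. Each UAV receives a fixed trajectory and regulates one scalar, its virtual time, which records its progress along that trajectory. The team is coordinated when the virtual times agree. Safety is left to the planner, which must separate the trajectories in advance.

Aramyan, Manucharyan, Poghosyan, Bakaryan and Hovakimyan \cite{source} recast coordination as a differential game and propose to drop the separation requirement. In their scheme, a penalty on small distances makes the UAVs leave the common schedule near a crossing and return to it afterwards. They support the proposal by a simulation with six UAVs. Their theorems, and those of the sequel \cite{sequel}, concern costs without this penalty. The scalability of the proposal therefore rests on an unanswered question: can a large fleet on intersecting paths be kept safe by adjusting pace alone, and how much synchronization does this cost?

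To see the difficulty, suppose that an encounter is resolved by an offset $\delta$ between two virtual times, and that each UAV has $\Delta$ encounters per time window. For one window, greedy coloring gives safe delays of order $\Delta\delta$. The next window brings other partners and calls for other delays. If the pace limit allows a change of only $O(\delta)$ per window, a UAV needs about $\Delta$ windows to move between two such delays, and it has about $\Delta^2$ encounters on the way. Constant delays avoid this problem, but then the greedy bound grows with the length of the mission. Planning one UAV at a time can fail outright, because the others may block its whole range of delays.

We show that the bound for one window nevertheless holds for the whole mission. We assume ideal path following, encounters of bounded duration, and an initial lead time without encounters. We also assume that a window is a large constant multiple of one maneuver time, and that each pair meets boundedly often in a window. Under these assumptions, the contributions are the following.
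\begin{itemize}
\item There is a safe schedule with coordination error at most $(2+\eta)\Delta\delta$, for any fleet size and mission length. The bound is $(1+\eta)\Delta\delta$ when the nominal time differences at encounters are multiples of $\delta$. A look-ahead of $O(\Delta)$ windows suffices (Theorem~\ref{thm:main}).
\item The game with the collision penalty of \cite{source} can be restricted to corridors of delays in which every best response, and hence every Nash equilibrium, is collision-free. The penalty gain needed for this is independent of the fleet size, the mission length and the network. Equilibria exist under symmetric coupling (Theorem~\ref{thm:game}).
\item For small pace limits, the constant $1$ is optimal. So is the order of the look-ahead, among schedules that stay nominal away from encounters. Neither the restriction on repeated meetings nor the corridors can be omitted (Section~\ref{sec:examples}).
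\end{itemize}
The constant in the window length is explicit but very large, so these results describe how the problem scales and are not tuning rules.

Timing along fixed paths goes back to Kant and Zucker \cite{kant}. Individual instances are treated by priorities \cite{erdmann}, mixed-integer programming \cite{peng} or job-shop scheduling \cite{ahn}, and a simple version of the feasibility problem is already NP-complete \cite{dasler}. Performance guarantees are known for special layouts, such as one intersection with random arrivals \cite{miculescu}. In air traffic control, chains of induced conflicts have been ruled out by maneuvers that leave the nominal route \cite{mao,devasia}. We know of no earlier bound for general missions, under a small pace limit, that is independent of both fleet size and duration. Temporal graphs of degree $\Delta$ can be colored with $O(\Delta)$ colors \cite{ibiapina}, but there the colors may jump between steps, which delays cannot do.

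Our method descends from the packet routing theorem of Leighton, Maggs and Rao \cite{lmr}; see also Rothvo\ss{} \cite{rothvoss}. From them we take the idea of inserting random delays at decreasing scales, each chosen by the Lov\'asz local lemma. In packet routing, however, packets may stop, congestion is counted over the whole schedule, and the delay may grow with the path length. Here delays vary slowly, only local traffic counts, and the scales together lose an arbitrarily small fraction of the range. Two further ideas are borrowed. We fix random variables in blocks through conditional probabilities, as Fischer and Ghaffari do \cite{fischer}, and our last step adapts McDiarmid's sweep for channel assignment \cite{mcdiarmid}.

Section~\ref{sec:prelim} describes the model and poses the two problems. Section~\ref{sec:main} introduces the corridors, proves the main theorems and summarizes the algorithm. Section~\ref{sec:examples} gives the lower bounds. The detailed construction of the corridors is in the Appendix.

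\section{Preliminaries}\label{sec:prelim}

\subsection{Path Planning and Following}

There are $N$ UAVs with desired trajectories $x_i:[0,\infty)\to\Rr^3$, parameterized by mission time. In a finite mission, the UAVs hover at their goals after the final time. The required separation is $E>0$. The trajectories need not respect it, and we describe the places where they come close by a list of encounters.

\begin{definition}
Fix $\delta,\lambda>0$. An \emph{encounter} is a pair $\{(i,s),(j,s')\}$ with $i\neq j$. We say that UAV $i$ has it at time $s$ with \emph{partner} $j$, and that UAV $j$ has it at time $s'$ with partner $i$. Its \emph{region} is the set of pairs of mission times $(\sigma,\sigma')$ with
\begin{equation}\label{eq:region}
\begin{gathered}
|\sigma-s|\leq\lambda,\qquad |\sigma'-s'|\leq\lambda,\\
|(\sigma-s)-(\sigma'-s')|<\delta .
\end{gathered}
\end{equation}
A list of encounters is \emph{slotted} if $s'-s\in\delta\Zz$ for each of them.
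\end{definition}

For example, let two straight unit-speed trajectories pass through one point at times $s$ and $s'$, at an angle $\varphi\in(0,\pi)$. With $X=\sigma-s$ and $Y=\sigma'-s'$, their squared distance is
\begin{equation*}
(X-Y)^2\cos^2\tfrac{\varphi}{2}+(X+Y)^2\sin^2\tfrac{\varphi}{2},
\end{equation*}
and it is at least $\max\{X^2,Y^2\}\sin^2\varphi$. All distances below $E$ are therefore covered by one encounter with
\begin{equation}\label{eq:lines}
\delta=E/\cos(\varphi/2),\qquad \lambda=E/\sin\varphi .
\end{equation}
A shared stretch of path, flown in the same direction at the same nominal speed, is an encounter with a larger $\lambda$. A list in which partners are scheduled to meet simultaneously is slotted.

\subsection{Time Coordination and Delay}

The virtual time $\gamma_i$ maps clock time to mission time. Path following is ideal, so UAV $i$ is at $x_i(\gamma_i(t))$ at time $t$. A bounded tracking error can be absorbed by enlarging $E$. Given $0<\varepsilon\leq 1/2$ and $A>0$, we call $\gamma_i\in W^{2,\infty}_{loc}$ \emph{admissible} if $\gamma_i(0)=0$, $\dot\gamma_i(0)=1$ and
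\begin{equation}\label{eq:limits}
|\dot\gamma_i-1|\leq\varepsilon,\qquad |\ddot\gamma_i|\leq A .
\end{equation}
A \emph{schedule} is a vector $\gamma$ of admissible virtual times. It is \emph{safe} if
\begin{equation*}
d_{ij}(t):=\|x_i(\gamma_i(t))-x_j(\gamma_j(t))\|\geq E
\end{equation*}
for all $i\neq j$ and $t\geq0$.

The \emph{delay} of UAV $i$ at mission time $s$ is $y_i(s)=\gamma_i^{-1}(s)-s$. Thus $t-\gamma_i(t)=y_i(\gamma_i(t))$, and $y_i$ is $2\varepsilon$-Lipschitz. If all delays lie in $[0,R]$, the coordination error $|\gamma_i(t)-\gamma_j(t)|$ is at most $R$. For $\sigma=\gamma_i(t)$ and $\sigma'=\gamma_j(t)$, the last quantity in \eqref{eq:region} is
\begin{equation}\label{eq:identity}
(\sigma-s)-(\sigma'-s')=s'+y_j(\sigma')-s-y_i(\sigma).
\end{equation}
The time scale of a single avoidance maneuver is
\begin{equation*}
T_0=\lambda+\delta/\varepsilon+\varepsilon/A .
\end{equation*}

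\subsection{Problem Formulation}

The assumptions involve a delay budget $R$, a window length $\ell$, a lead time $H$, and positive integers $\Delta$ and $q$.

\begin{hyp}\label{hyp:cover}
If $i\neq j$, $\|x_i(\sigma)-x_j(\sigma')\|<E$ and $|\sigma-\sigma'|\leq R$, then $(\sigma,\sigma')$ lies in the region of a listed encounter of $i$ and $j$.
\end{hyp}

\begin{hyp}\label{hyp:load}
In every closed interval of length $\ell$, each UAV has at most $\Delta$ encounters, and at most $q$ with the same partner. No UAV has an encounter before time $H$.
\end{hyp}

Note that $\Delta$ counts all encounters that delays up to $R$ could bring about, including those that do not occur on the nominal schedule. Neither $N$ nor the total number of encounters is restricted.

\begin{problem}\label{prob:schedule}
Find a safe schedule with all delays in $[0,R]$.
\end{problem}

In the second problem, the UAVs choose for themselves within prescribed bounds on their delays.

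\begin{definition}
A \emph{corridor} of width $W$ consists of a partition of the mission-time axis $\Rr$ into closed intervals, called \emph{legs}, alternating with open intervals, called \emph{gaps}, and of a \emph{base delay} $\beta_v$ for each leg $v$. The \emph{range} of the leg $v$ is $[\beta_v,\beta_v+W]$. The range of a gap is the smallest interval containing the ranges of the two adjacent legs. A UAV \emph{keeps to} its corridor if $y_i(s)$ always lies in the range of the leg or gap containing $s$.
\end{definition}

\begin{problem}\label{prob:game}
Let $\mathcal C_i$ be the set of admissible virtual times that keep to a given corridor of UAV $i$. Each UAV minimizes over $\mathcal C_i$ the cost
\begin{equation}\label{eq:cost}
\begin{split}
J_i=\int_0^\infty & e^{-\alpha t}\Big(w_1(\dot\gamma_i-1)^2+w_2\sum_{j}\omega_{ij}(t)(\gamma_i-\gamma_j)^2\\
&+w_3\ddot\gamma_i^2+C_i\sum_{j\neq i}\frac{\phi(d_{ij})}{d_{ij}^2}\Big)\dt .
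\end{split}
\end{equation}
\end{problem}

Here $\alpha,C_i>0$ and $w_1,w_2,w_3\geq0$. The network weights $\omega_{ij}\geq0$ are measurable and satisfy $\sum_j\omega_{ij}\leq1$. The function $\phi$ is continuous with values in $[0,1]$, equals $1$ on $[0,a]$ for some $0<a<E$, and vanishes on $[E,\infty)$. This is the discounted cost of \cite{source}, on an arbitrary time-varying directed network, together with the collision term of that paper's predictive controller. A \emph{Nash equilibrium} is a schedule in which each $\gamma_i$ is a best response, that is, minimizes $J_i$ over $\mathcal C_i$ with the other virtual times fixed.

\section{Main Approach}\label{sec:main}

We first construct corridors in which only a bounded number of encounters per window can still cause a conflict, however large $\Delta$ is. We then solve both problems inside these corridors. Throughout, $0<\eta\leq1$ and
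\begin{equation}\label{eq:K}
n_*=(60q/\eta)^8,\qquad K=432\min\{\Delta,n_*\}^2 .
\end{equation}
In particular, $K$ is bounded in terms of $q$ and $\eta$ alone. In the proofs, the constants implied by $O(\cdot)$ are absolute.

\subsection{Delay Corridors}

If the two times of an encounter $\{(i,s),(j,s')\}$ lie in legs $v$ and $v'$, its \emph{base offset} seen from $v$ is
\begin{equation*}
z^*=s'+\beta_{v'}-s-\beta_v .
\end{equation*}

\begin{proposition}\label{prop:corridors}
Let $\kappa\in\{1,2,4\}$ and $R=(\kappa+\eta)\Delta\delta$. Suppose that Assumption~\ref{hyp:load} holds with $\ell\geq KT_0/3$. Then there are an integer $1\leq m\leq\min\{\Delta,n_*\}$, corridors of width $W=\kappa m\delta$, and a set of encounters, called \emph{live}, with the following properties.
\begin{enumerate}
\item[(C1)] The base delays are multiples of $\delta$. All ranges lie in $[0,R]$ and have length at most $8m\delta$. Each gap has length at least $12mT_0$. A leg and its two gaps have total length at most $\ell$.
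\item[(C2)] If a UAV has a live encounter at time $s$, then $[s-\lambda,s+\lambda]$ lies in one of its legs. Each leg has at most $2m$ live encounters, and at most $m$ of them have base offsets in any one interval of length $W+2\delta$.
\item[(C3)] Two UAVs that keep to their corridors never enter the region of an encounter that is not live.
\item[(C4)] The corridors and live encounters at mission time $s$ are determined by the encounters with both times within $O(\Delta\ell)$ of $s$. A leg has base delay $0$ if its UAV has no encounter within $2\Delta\ell$ of it.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We outline the idea here and give the full proof in Section~\ref{sec:appendix}. Each UAV receives a slowly varying random delay that uses nearly all of the budget $R$. The remaining freedom is smaller by a factor of about $\sqrt\Delta$, and only about $\sqrt\Delta$ encounters per window are close enough to matter within it. The ratio of freedom to encounters is thus almost unchanged. We repeat the step until the number of encounters is bounded, and then place the gaps between those that remain.
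\end{IEEEproof}

The gaps are long enough for any change of delay that the corridor permits.

\begin{lemma}\label{lem:maneuver}
Assume (C1), and let a virtual time satisfy \eqref{eq:limits} and keep to the corridor on a gap. For every $y$ in the range of the gap, there is another such virtual time that enters the gap at the same clock time with the same pace, and leaves it with delay $y$ and pace $1$. The same holds with entering and leaving interchanged.
\end{lemma}

\begin{IEEEproof}
Consider the delay $t-\gamma_i(t)$ as a function of clock time. First bring its derivative to zero at the maximal rate $A$, which takes time at most $\varepsilon/A$. Meanwhile the delay moves monotonically. The original delay moves at least as far in the same direction, and the original motion is still in the gap. Hence the new delay stays in the range.

Next move the delay monotonically to $y$, from rest to rest. Under \eqref{eq:limits}, a move of size $X$ can be made in time $X/\varepsilon+\varepsilon/A$. The two phases last at most $8m\delta/\varepsilon+2\varepsilon/A\leq8mT_0$, so mission time advances by at most $12mT_0$. Hold the delay at $y$ for the rest of the gap. Reversing time gives the second statement.
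\end{IEEEproof}

\subsection{Existence of a Safe Schedule}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0\geq6$ with the following property. Let $\kappa=1$ if the list of encounters is slotted, and $\kappa=2$ otherwise. Suppose that Assumptions~\ref{hyp:cover}--\ref{hyp:load} hold with
\begin{equation*}
R=(\kappa+\eta)\Delta\delta,\qquad \ell\geq KT_0,\qquad H=c_0\Delta\ell .
\end{equation*}
Then Problem~\ref{prob:schedule} has a solution. In particular, there is a safe schedule with
\begin{equation*}
|\gamma_i(t)-\gamma_j(t)|\leq(\kappa+\eta)\Delta\delta\quad\text{for all } i,j,t .
\end{equation*}
Moreover, it is produced by a rule such that
\begin{enumerate}
\item[(i)] $\gamma_i(t)=t$ whenever UAV $i$ has no encounter in $[t-H,t+H]$;
\item[(ii)] $\gamma(t)$ is determined by the parameters and by the encounters with both times in $[t-H,t+H]$.
\end{enumerate}
\end{theorem}

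\begin{IEEEproof}
Take the corridors of Proposition~\ref{prop:corridors}. On each leg $v$, the UAV will hold a constant delay $\beta_v+u_v$ with $u_v\in\{0,\delta,\dots,W\}$. Call a live encounter between legs $v$ and $v'$ \emph{violated} if
\begin{equation}\label{eq:violated}
|z^*+u_{v'}-u_v|<\delta .
\end{equation}

\emph{The sweep.} Give the leg $v$ the date $\min v+\beta_v$. Two legs can share a violated encounter only if $|z^*|<W+\delta$. Their dates then differ by less than $\ell+W+\delta\leq2\ell$. Cut the axis of dates into consecutively numbered half-open intervals of length $2\ell$.

For $u=0,\delta,\dots,W$ in turn, visit the legs that have no value yet, first in the even intervals and then in the odd ones. Within an interval, use the order of UAV index and mission time. Set $u_v=u$ unless this violates an encounter with a leg that already has a value. Different intervals of the same parity do not interact, so the procedure is well defined.

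Suppose that a leg $v$ never receives a value. Then each of the $\kappa m+1$ values $u$ was refused because of a live encounter with
\begin{equation*}
0\leq u_{v'}\leq u,\qquad |z^*+u_{v'}-u|<\delta .
\end{equation*}
Such an encounter has $z^*\in(-\delta,W+\delta)$. By (C2), there are at most $m$ of them. Each accounts for at most two values of $u$. In the slotted case $z^*\in\delta\Zz$, and each accounts for at most one. Thus at most $\kappa m$ values were refused, a contradiction.

\emph{Safety.} Join the constant delays across the gaps by Lemma~\ref{lem:maneuver}. The resulting virtual times satisfy \eqref{eq:limits} and keep to the corridors, so their delays lie in $[0,R]$. Suppose that $d_{ij}(t)<E$. By Assumption~\ref{hyp:cover}, $(\gamma_i(t),\gamma_j(t))$ lies in the region of an encounter. This encounter is live by (C3), and both UAVs are on the corresponding legs by (C2). Now \eqref{eq:region} and \eqref{eq:identity} give \eqref{eq:violated}, which the sweep has excluded.

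\emph{Properties (i) and (ii).} Suppose that UAV $i$ has no encounter within $5\Delta\ell$ of $t$. By (C4), its legs that meet $[t-\ell,t+\ell]$ have base delay $0$. They receive $u_v=0$ in the first pass, so the delay vanishes near $t$. This proves (i). For $t=0$, it also gives the initial conditions.

The sweep has $2(\kappa m+1)$ passes. In each pass, the decision for a leg depends only on legs with dates within $4\ell$ of its own. Hence $u_v$ depends only on legs with dates within $O(m\ell)$. Dates and clock times differ from the corresponding mission times by at most $R+\ell\leq2\Delta\ell$, and $m\leq\Delta$. Together with (C4), this gives (ii) for a suitable $c_0$.
\end{IEEEproof}

By (i), the UAVs of a finite mission arrive exactly on time, and hence simultaneously, if the last encounter precedes the final time by more than $H$.

\subsection{Safety and Existence of Nash Equilibria}

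In the game, a partner may change its delay during an encounter and need not cooperate in a sweep. Wider corridors make up for both.

\begin{theorem}\label{thm:game}
Let $\bar\delta=\delta+2\varepsilon\lambda$. Suppose that Assumptions~\ref{hyp:cover}--\ref{hyp:load} hold with $R=(4+\eta)\Delta\bar\delta$, $\ell\geq KT_0$ and $H=c_0\Delta\ell$, and that each $x_i$ is $\bar v$-Lipschitz. Fix $0<d_*<a$, and let all gains satisfy
\begin{equation}\label{eq:gain}
C_i>\frac{6\bar v a^2\ell e^{2\alpha\ell}}{a-d_*}\big(w_1\varepsilon^2+w_2R^2+w_3A^2\big).
\end{equation}
Then there are corridors with ranges in $[0,R]$, independent of the costs and the network, such that the sets $\mathcal C_i$ are nonempty and Problem~\ref{prob:game} has the following properties.
\begin{enumerate}
\item[(a)] Against any strategies $\gamma_j\in\mathcal C_j$, $j\neq i$, UAV $i$ has a best response. Every best response satisfies $d_{ij}(t)\geq d_*$ for all $j\neq i$ and $t\geq0$.
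\item[(b)] Every Nash equilibrium keeps all distances at least $d_*$. So does the outcome of one round of successive best responses, in any order and from any strategies in the corridors.
\item[(c)] If $\omega_{ij}=\omega_{ji}$ and all $C_i$ are equal, a Nash equilibrium exists.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Apply Proposition~\ref{prop:corridors} with $\kappa=4$ and with $\bar\delta$ in place of $\delta$. This is allowed, since the substitution at most triples $T_0$. It enlarges the regions, so (C3) also holds for the original ones. By (C4), the legs near time $0$ have base delay $0$. Holding the base delays on the legs and using Lemma~\ref{lem:maneuver} on the gaps shows that $\mathcal C_i\neq\emptyset$.

Fix the strategies of all UAVs except $i$. By Assumption~\ref{hyp:cover}, (C2) and (C3), UAV $i$ can be closer than $E$ to another UAV only on a leg, and only in the region of a live encounter of that leg.

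Suppose that UAV $i$ holds a constant delay $y$ on a leg $v$. Let $\{(i,s),(j,s')\}$ be a live encounter of $v$. In its region, $|y_j(\sigma')-y_j(s')|\leq2\varepsilon\lambda$. By \eqref{eq:identity}, the region can be entered only if
\begin{equation*}
|s'+y_j(s')-s-y|<\bar\delta .
\end{equation*}
This excludes at most two of the $4m+1$ multiples of $\bar\delta$ in the range of $v$. The leg has at most $2m$ live encounters, so some multiple remains. We call it a \emph{clear} delay. On the legs near time $0$, the delay $0$ is clear. Joining clear delays by Lemma~\ref{lem:maneuver} gives a strategy with no collision penalty, and hence with finite cost.

By \eqref{eq:limits}, a minimizing sequence has a subsequence that converges in $C^1_{loc}$, with second derivatives converging weakly in $L^2(e^{-\alpha t}\dt)$. The delays converge pointwise, so the limit lies in $\mathcal C_i$. By Fatou's lemma and weak lower semicontinuity of the norm, the limit is a best response.

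Now let $\gamma_i$ be any best response, and suppose that $d_{ij}(t_0)<d_*$. Since $d_{ij}$ is $3\bar v$-Lipschitz, we have $d_{ij}<a$ on $[t_0,t_0+t_*]$, where $t_*=(a-d_*)/(3\bar v)$. Throughout this interval UAV $i$ is on a leg, and by continuity on the same leg $v$. Let $[t_1,t_2]$ be the interval of clock time in which it flies $v$ and the two adjacent gaps. Then $t_1>0$, because $v$ has an encounter, and $t_2-t_1\leq2\ell$.

Use Lemma~\ref{lem:maneuver} on the two gaps to hold a clear delay on $v$, leaving $\gamma_i$ unchanged outside $[t_1,t_2]$. The new strategy pays no collision penalty on $[t_1,t_2]$. This saves at least $C_ie^{-\alpha t_2}t_*/a^2$. The other terms of \eqref{eq:cost} increase by at most
\begin{equation*}
2\ell e^{-\alpha t_1}\big(w_1\varepsilon^2+w_2R^2+w_3A^2\big).
\end{equation*}
By \eqref{eq:gain}, the cost strictly decreases. This contradiction proves (a).

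For (b), note that in both situations one member of each pair has played a best response against the final strategy of the other.

For (c), we use a potential \cite{monderer}. Let $\Phi$ be the sum of the costs \eqref{eq:cost}, with each term that involves a pair $\{i,j\}$ counted only once. By symmetry, $\Phi$ is the sum of $J_i$ and a nonnegative term that does not depend on $\gamma_i$. By (b), $\Phi$ is finite after one round of best responses. The compactness argument above gives a minimizer of $\Phi$ on $\prod_i\mathcal C_i$, and this minimizer is a Nash equilibrium.
\end{IEEEproof}

\subsection{Algorithm}

Algorithm~\ref{alg} collects the steps behind Theorem~\ref{thm:main}. By property (ii), it can be run with a receding horizon of length $H$. An encounter that enters the horizon never changes the part of the schedule already flown. The scheme therefore remains feasible for as long as Assumptions~\ref{hyp:cover}--\ref{hyp:load} hold.

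\begin{algorithm}
\caption{Collision-free time coordination}\label{alg}
Set $h_i\gets0$ for all $i$, $n\gets\Delta$, $r\gets R$\;
\While{$n>n_*$}{
Choose slowly varying delays $g_i$ by Lemma~\ref{lem:thin}\;
$h_i\gets h_i+g_i$ for all $i$\;
$r\gets(1-3n^{-1/8})\,r/\sqrt n$, then $n\gets\sqrt n$\;
}
Place the gaps between the live encounters, and round $h_i$ to base delays\;
Assign a delay to each leg by the sweep\;
Join these delays across the gaps by Lemma~\ref{lem:maneuver}\;
\end{algorithm}

The choices in line 3 are finite instances of the local lemma in which each event concerns one UAV and its partners. Given a routine that tests the events, the resampling method of Moser and Tardos \cite{moser} solves each instance, with an expected number of resamplings at most the number of events. We do not analyze the running time further.

\section{Examples and Lower Bounds}\label{sec:examples}

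\subsection{A Common Crossing Point}

As in the collision-avoidance simulation of \cite{source}, let all paths pass through one point.

\begin{proposition}\label{prop:point}
Let $\Delta\geq1$ and $\xi>0$. There are $\delta\leq(1+\xi)E$ and $\lambda$ such that, for any $R$, $\ell$ and $H$, some slotted mission satisfies Assumptions~\ref{hyp:cover}--\ref{hyp:load} with $q=1$ and has the following property. Every safe schedule satisfies
\begin{equation*}
\sup_{i,j,t}|\gamma_i(t)-\gamma_j(t)|\geq\frac{1-\varepsilon}{1+\varepsilon}\,\Delta E .
\end{equation*}
If, in addition, $\gamma_i(t)=t$ for all $i$ until a time $H'$ before the encounters, then $H'\geq(1-\varepsilon)\Delta E/(2\varepsilon)$.
\end{proposition}

\begin{IEEEproof}
Let $\Delta+1$ UAVs fly straight lines at unit speed, all reaching the origin at mission time $p\geq H$. Choose distinct directions in a narrow cone. By \eqref{eq:lines}, one encounter per pair suffices, with $\delta\leq(1+\xi)E$.

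Let UAV $i$ pass the origin at clock time $t_i$. At that moment UAV $j$ is within $(1+\varepsilon)|t_i-t_j|$ of it. Safety therefore forces the first and last of these times to differ by at least $\Delta E/(1+\varepsilon)$. When the first UAV passes, the last is behind by at least $1-\varepsilon$ times this amount. This proves the first claim. Under the additional condition, all $t_i-(p-H')$ lie in $[H'/(1+\varepsilon),H'/(1-\varepsilon)]$. This interval has length $2\varepsilon H'/(1-\varepsilon^2)$, which gives the second claim.
\end{IEEEproof}

Letting $\varepsilon$ and $\xi$ tend to $0$ shows that the constant $\kappa=1$ in Theorem~\ref{thm:main} cannot be lowered. Moreover, for small $\varepsilon$ this mission has $T_0\leq3\delta/\varepsilon$. With $\ell=KT_0$, the theorem then uses $H\leq3c_0K\Delta\delta/\varepsilon$. For fixed $\eta$, this matches the lower bound on $H'$ up to a constant factor.

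\subsection{Repeated Crossings and Unilateral Responses}

The next result shows that one pair must not meet too often, and that Theorem~\ref{thm:game}(a) fails if the corridors are replaced by the whole range $[0,R]$.

\begin{proposition}\label{prop:wall}
Let $\delta=2E$, $\lambda=3E$ and $A\geq\varepsilon^2/\delta$, and let $R$ and $H$ be arbitrary.
\begin{enumerate}
\item[(a)] Some mission with two UAVs satisfies Assumptions~\ref{hyp:cover}--\ref{hyp:load} with $\Delta=q=1$ and $\ell=T_0/50$, although Problem~\ref{prob:schedule} has no solution.
\item[(b)] Let $\varepsilon\leq1/5$. For every $\ell$, some mission satisfies Assumptions~\ref{hyp:cover}--\ref{hyp:load} with $q=1$ and $\Delta\leq1+16\varepsilon\ell/\delta$ and has the following property. If the other UAVs fly without delay, every admissible $\gamma_1$ with delays in $[0,R]$ brings UAV $1$ within $3E/8$ of one of them.
\end{enumerate}
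\end{proposition}

\begin{IEEEproof}
Put $D=E/(4\varepsilon)$, $s_k'=p+kD$ and $s_k=p+(1-\varepsilon)kD$, where $k$ runs over the integers with $|k|E/4\leq R+2E$. Choose $p$ so that all these times exceed $H$. In each of the two sequences, consecutive times differ by at least $\delta/(16\varepsilon)$. Let $x_1(s)=(s,0,0)$.

(a) Let UAV $2$ weave across this line:
\begin{equation*}
x_2(s)=\Big(p+(1-\varepsilon)(s-p),\ \tfrac{D}{\pi}\sin\tfrac{\pi(s-p)}{D},\ 0\Big).
\end{equation*}
Suppose that $\|x_1(\sigma)-x_2(\sigma')\|<E$. The second coordinate gives $|\sigma'-s_k'|<\pi E/2$ for some $k\in\Zz$. The first gives $|(\sigma-s_k)-(1-\varepsilon)(\sigma'-s_k')|<E$. Hence $(\sigma,\sigma')$ lies in the region of $\{(1,s_k),(2,s_k')\}$. If $|\sigma-\sigma'|\leq R$, then $k$ is in the stated range, so Assumption~\ref{hyp:cover} holds. Since $T_0\leq3\delta/\varepsilon$, we have $\ell<\delta/(16\varepsilon)$, and Assumption~\ref{hyp:load} holds too.

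The clock times at which the two UAVs pass the point $(s_k,0,0)$ differ by
\begin{equation*}
f_k=kE/4+y_2(s_k')-y_1(s_k).
\end{equation*}
If the delays lie in $[0,R]$, then $f_k$ is negative for the smallest $k$ and positive for the largest. Also, $|f_{k+1}-f_k|\leq E/4+4\varepsilon D=5E/4$. Thus $|f_k|\leq5E/8$ for some $k$. When UAV $2$ passes that point, UAV $1$ is within $15E/16$ of it.

(b) Replace UAV $2$ by one UAV for each $k$, with trajectory $s\mapsto(s_k,s-s_k',0)$. These paths are parallel and at least $E$ apart. By \eqref{eq:lines}, each gives one encounter with UAV $1$, at times $s_k$ and $s_k'$, so the assumptions hold. Now $f_k=kE/4-y_1(s_k)$ changes sign in steps of at most $3E/4$. Hence $|f_k|\leq3E/8$ for some $k$. When UAV $1$ passes $(s_k,0,0)$, the $k$th of the other UAVs is at distance $|f_k|$.
\end{IEEEproof}

In (b), the bound on $\Delta$ does not depend on $R$. With $\ell=KT_0$, the mission can therefore be chosen to meet the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:game}. It can be flown safely, but no penalty gain lets UAV $1$ achieve this on its own.

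\section{Conclusion and Future Work}

Under ideal path following and Assumptions~\ref{hyp:cover}--\ref{hyp:load}, with windows of at least $K$ maneuver times, the trajectories of a time-critical mission need not be separated in advance. Pace adjustments alone avoid all collisions. The coordination error and the look-ahead are then governed by local traffic, and not by the size of the fleet or the length of the mission. Within suitable corridors and with large enough gains, every Nash equilibrium of the coordination game is collision-free.

Several questions remain. For lists that are not slotted, the best leading constant lies between $1$ and $2$. The factor $K$ in \eqref{eq:K} is presumably far from optimal. With unequal gains or directed networks, we prove that equilibria are collision-free, but not that they exist. Finally, our results concern Algorithm~\ref{alg} and the open-loop game. Whether the short-horizon predictive controller of \cite{source} is safe inside the corridors is open.

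\section{Appendix: Proofs}\label{sec:appendix}

We prove Proposition~\ref{prop:corridors} and assume its hypotheses throughout. In particular, $\ell\geq144T_0$, so $\ell\geq288\delta$ and $\ell\geq144\lambda$. Two standard facts are used.

\emph{Chernoff bound} \cite{dubhashi}. Let $Z$ be a sum of independent random variables with values in $[0,q]$, and let $\mathbb EZ\leq\mu$. For $0<\theta<1$,
\begin{equation*}
\mathbb P\big(Z>(1+\theta)\mu\big)\leq\exp\big(-\theta^2\mu/(3q)\big).
\end{equation*}

\emph{Local lemma} \cite{erdos,alon}. Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that each event has probability at most $p$ and shares variables with at most $d$ others. If $ep(d+1)\leq1$, then with positive probability none of them occurs.

We also record that
\begin{equation}\label{eq:numeric}
10^4n^6\exp\big(-n^{1/4}/(12q)\big)\leq1\quad\text{for } n\geq n_* .
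\end{equation}
Indeed, $x=n^{1/8}\geq60q$ satisfies $x^2/(12q)\geq5x\geq48\ln x+10$.

\subsection{Reducing the Number of Live Encounters}

A \emph{guide} is a family $h$ of provisional delays $h_i:\Rr\to[0,\infty)$. It gives the mission time $s$ of UAV $i$ the \emph{date} $\tau_i(s)=s+h_i(s)$. The \emph{offset} of an encounter $\{(i,s),(j,s')\}$, seen from $i$, is
\begin{equation*}
z=\tau_j(s')-\tau_i(s).
\end{equation*}
Given $r>0$, the encounter is \emph{live} if $|z|\leq r$. This condition is symmetric in the two UAVs.

The guide is \emph{$(r,n)$-sparse} if the following holds for every UAV, every closed interval $I$ of length $\ell$ and every closed interval $J$ of length $r$: at most $n$ live encounters of that UAV have their time in $I$ and their offset in $J$. Each UAV then has at most $2\lfloor n\rfloor$ live encounters in $I$.

To keep track of the look-ahead, we say that a step has \emph{reach} $L$ if it changes dates by at most $L$ and its output at date $t$ is determined by two things: the guide at dates in $[t-L,t+L]$, and the encounters with both dates in that interval. A succession of steps has reach at most twice the sum of their reaches.

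\begin{lemma}\label{lem:thin}
Let $n\geq n_*$, $n\delta\leq r\leq5n\delta$ and $n\ell\leq B\leq n^2\ell$. Put
\begin{equation*}
\theta=n^{-1/8},\qquad n'=\sqrt n,\qquad r'=(1-3\theta)\,r/\sqrt n .
\end{equation*}
Let $h$ be an $(r,n)$-sparse, $\frac12$-Lipschitz guide. Then there are $(r/B)$-Lipschitz functions $g_i:\Rr\to[0,r-r']$ such that $h+g$ is $(r',n')$-sparse. This step has reach $O(B)$, and $g_i(s)=0$ if UAV $i$ has no encounter within $2B$ of $s$.
\end{lemma}

\begin{IEEEproof}
In this proof, offsets, dates and live encounters refer to $h$ and $r$ unless they are called new.

\emph{Step 1: random delays.} For each UAV $j$ and each $k\in\Zz$, let $U_{j,k}$ be uniform on the circle $\Rr/2\Zz$, all independent. We call these variables \emph{knots}. Let $V_{j,k}\in(-1,1]$ represent $U_{j,k+1}-U_{j,k}$. For $0\leq u\leq1$, set
\begin{equation*}
g_j\big((k+u)B\big)=(r-r')\,\mathrm{dist}\big(U_{j,k}+uV_{j,k},\,2\Zz\big).
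\end{equation*}
For all values of the knots, $g_j$ is $(r/B)$-Lipschitz with values in $[0,r-r']$. Since $V_{j,k}$ is independent of $U_{j,k}$, the point $U_{j,k}+uV_{j,k}$ is uniform on the circle. Hence each $g_j(s')$ is exactly uniform on $[0,r-r']$, and it depends on two knots.

\emph{Step 2: bad events.} For a live encounter $\{(i,s),(j,s')\}$, seen from $i$, put
\begin{equation*}
\zeta=z+g_j(s')\in[-r,2r].
\end{equation*}
Its new offset is $z'=\zeta-g_i(s)$. Let $\mathcal J$ be the family of intervals $[k\delta,k\delta+r'+11\delta]$, $k\in\Zz$, that meet $[-r,2r]$. It has at most $4r/\delta+12\leq21n$ members.

Let UAV $i$ have a live encounter at time $s_0$, and let $J\in\mathcal J$. Let $Z$ count the live encounters of $i$ with time in $[s_0,s_0+\ell]$ and with $\zeta\in J$. The \emph{bad event} $F(i,s_0,J)$ is $\{Z>n'\}$.

We claim that $h+g$ is $(r',n')$-sparse if no bad event occurs. Consider encounters of UAV $i$ whose times lie in an interval of length $\ell$ and whose new offsets lie both in $[-r',r']$ and in an interval of length $r'$. They are live, because $|z'-z|\leq r-r'$. Let $s_0$ be the earliest of their times. On $[s_0,s_0+\ell]$,
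\begin{equation*}
|g_i(s)-g_i(s_0)|\leq r\ell/B\leq5\delta .
\end{equation*}
So their values $\zeta=z'+g_i(s)$ lie in an interval of length $r'+10\delta$, and hence in one $J\in\mathcal J$. Since $F(i,s_0,J)$ does not occur, there are at most $n'$ of them. This proves the claim.

\emph{Step 3: probabilities.} Fix a bad event. Let $M(\xi)$ be the number of live encounters of $i$ with time in $[s_0,s_0+\ell]$ and offset in $[\xi-(r-r'),\xi]$. By sparsity, $M\leq n$. The uniform distribution from Step 1 gives
\begin{equation*}
\mathbb EZ=\frac{1}{r-r'}\int_JM(\xi)\,{\rm d}\xi\leq\frac{n(r'+11\delta)}{r-r'} .
\end{equation*}
We have $11\delta\leq11r/n\leq\theta r/\sqrt n$ and $r-r'\geq(1-\theta)r$. Therefore
\begin{equation*}
\mathbb EZ\leq\frac{1-2\theta}{1-\theta}\sqrt n\leq(1-\theta)\sqrt n=:\mu .
\end{equation*}
Group the terms of $Z$ by partner. The groups are independent, and each contributes at most $q$ by Assumption~\ref{hyp:load}. Since $(1+\theta)\mu\leq n'$ and $\mu\geq\sqrt n/2$, the Chernoff bound shows that each bad event has probability at most
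\begin{equation*}
p=\exp\big(-n^{1/4}/(6q)\big).
\end{equation*}

\emph{Step 4: dependence.} A bad event involves at most $2n$ encounters, and hence at most $4n$ knots. The knot $U_{j,k}$ enters only through live encounters of $j$ with time within $B$ of $kB$. There are at most $2n(2n^2+1)\leq6n^3$ of these. Seen from the partner, each belongs to at most $2n$ of the windows $[s_0,s_0+\ell]$, and each window carries at most $21n$ bad events. So a bad event shares knots with at most
\begin{equation*}
d=4n\cdot6n^3\cdot2n\cdot21n=1008\,n^6
\end{equation*}
others. By \eqref{eq:numeric},
\begin{equation}\label{eq:lll}
e\sqrt p\,(d+1)\leq1 .
\end{equation}

\emph{Step 5: choosing the knots locally in time.} Give $U_{j,k}$ the date $\tau_j(kB)$. The functions $\tau_j$ are $\frac32$-Lipschitz, and $r,\ell\leq B$. Hence the knots of $F(i,s_0,J)$ have dates within
\begin{equation*}
\tfrac32\ell+r+\tfrac32B\leq4B
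\end{equation*}
of $\tau_i(s_0)$. Cut the axis of dates into consecutively numbered half-open \emph{epochs} of length $8B$. Each bad event involves at most one even epoch and at most one odd epoch. Since $\tau_j$ increases at rate at least $\frac12$, each epoch contains finitely many knots and is involved in finitely many bad events.

Fix an even epoch. For each bad event $F$ that involves it, let $F^*$ be the event that the conditional probability of $F$, given the knots of this epoch, exceeds $\sqrt p$. By Markov's inequality, $\mathbb P(F^*)\leq\sqrt p$. Moreover, $F^*$ depends only on knots of $F$. By \eqref{eq:lll} and the local lemma, the knots of this epoch can be fixed so that no $F^*$ occurs. Do this separately in every even epoch.

Every bad event now has conditional probability at most $\sqrt p$. In particular, those that involve no odd epoch do not occur. A second use of \eqref{eq:lll}, separately in every odd epoch, fixes the remaining knots so that no bad event occurs.

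In each epoch, select the solution by a fixed rule that depends only on the instance being solved. The instance in an odd epoch uses chosen knots from the two adjacent epochs only. Dates change by at most $r\leq B$, so the step has reach $O(B)$. Finally, set to $0$ every knot that is involved in no bad event. If UAV $i$ has no encounter within $2B$ of $s$, this applies to both knots that determine $g_i(s)$, and so $g_i(s)=0$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:corridors}}

\begin{IEEEproof}
\emph{Step 1: the guide.} We construct an $(r,n)$-sparse guide $h$ with $1\leq n\leq\min\{\Delta,n_*\}$ such that, for $m=\lfloor n\rfloor$ and $W=\kappa m\delta$,
\begin{equation}\label{eq:guide}
\begin{gathered}
W+18\delta\leq r\leq\ell,\qquad 0\leq h_i\leq R-W,\\
h_i\ \text{is $(6\delta/\ell)$-Lipschitz.}
\end{gathered}
\end{equation}
By Assumption~\ref{hyp:load}, the guide $h=0$ is $(r,\Delta)$-sparse for every $r$. If $\Delta\leq n_*$, take this guide with $n=\Delta$ and $r=W+18\delta$. Here $r\leq22m\delta\leq\ell$, because $\ell\geq144m^2T_0$.

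If $\Delta>n_*$, start from $h=0$, $n=\Delta$ and $r=R$, and apply Lemma~\ref{lem:thin} for as long as $n>n_*$. Use $B=\Delta\ell$ in the first step and $B=n^2\ell$ in the later ones. Every $B$ is then at most $\Delta\ell$, and their sum is at most $3\Delta\ell$. We check that the hypotheses of the lemma persist.

Each step multiplies $r/n$ by $1-3\theta$. The last $\theta$ is at most $n_*^{-1/8}\leq\eta/60$, and each earlier one is the square of its successor. So the $\theta$ sum to at most $\eta/30$. Throughout, therefore,
\begin{equation*}
5\delta\geq\frac rn\geq(\kappa+\eta)\Big(1-\frac{\eta}{10}\Big)\delta\geq\Big(\kappa+\frac\eta2\Big)\delta .
\end{equation*}
The first step adds at most $5\delta/\ell$ to the Lipschitz constant, and a later step adds at most $5\delta/(n\ell)$. The total is at most $6\delta/\ell\leq\frac12$.

At the end, $\sqrt{n_*}<n\leq n_*$. Hence $r\geq W+\eta n\delta/2\geq W+18\delta$, and $r\leq10m\delta\leq\ell$. The bounds $g_i\leq r-r'$ telescope to $h_i\leq R-r\leq R-W$. This proves \eqref{eq:guide}.

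The live encounters of the proposition are those with $|z|\leq r$ for this final guide and this final $r$.

\emph{Step 2: the corridors.} Let $D_k=[k\ell/2,(k+1)\ell/2]$ for $k\in\Zz$. UAV $i$ has at most $2m$ live encounters in $D_k$. Their times cut $D_k$ into at most $3m$ pieces. Take the first longest piece, which has length at least $\ell/(6m)$. Let the $k$th gap be the open interval of length $\ell/(12m)$ centered at the midpoint of this piece. The gap has length at least $12mT_0$. Its distance from the time of every live encounter of $i$ is at least $\ell/(24m)>\lambda$.

Let $v$ be the leg between the $k$th and $(k+1)$th gaps. Together with these gaps it lies in $D_k\cup D_{k+1}$, and it contains the point $c=(k+1)\ell/2$. Set
\begin{equation*}
\beta_v=\delta\lfloor h_i(c)/\delta\rfloor .
\end{equation*}
By \eqref{eq:guide},
\begin{equation}\label{eq:round}
|\beta_v-h_i(s)|\leq4\delta\quad\text{for } s\in D_k\cup D_{k+1}.
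\end{equation}

\emph{Step 3: the four properties.} By \eqref{eq:guide}, $0\leq\beta_v\leq R-W$, and consecutive base delays differ by at most $4\delta$. So every range lies in $[0,R]$ and has length at most $W+4\delta\leq8m\delta$. With Step 2, this proves (C1).

The first claim of (C2) follows from the distance between gaps and live encounters. The bound $2m$ follows from sparsity. By \eqref{eq:round}, $|z^*-z|\leq8\delta$. Live encounters with base offsets in an interval of length $W+2\delta$ thus have offsets in an interval of length $W+18\delta\leq r$. By sparsity, a leg has at most $m$ of them. This proves (C2).

For (C3), suppose that UAVs $i$ and $j$ keep to their corridors, and that $(\sigma,\sigma')=(\gamma_i(t),\gamma_j(t))$ lies in the region of $\{(i,s),(j,s')\}$. On a gap, \eqref{eq:round} holds for both adjacent legs. Also, $|h_i(\sigma)-h_i(s)|\leq6\delta\lambda/\ell\leq\delta$. Hence
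\begin{equation*}
-5\delta\leq y_i(\sigma)-h_i(s)\leq W+5\delta,
\end{equation*}
and the same bounds hold for $y_j(\sigma')-h_j(s')$. By \eqref{eq:region} and \eqref{eq:identity}, $|z|<\delta+W+10\delta\leq r$. So the encounter is live.

For (C4), recall that the initial dates are the mission times. Step 1 has reach $O(\Delta\ell)$, and Step 2 has reach $O(\ell)$ because $r\leq\ell$. The final dates differ from the mission times by at most $R\leq\Delta\ell$. This proves the first claim. If UAV $i$ has no encounter within $2\Delta\ell$ of the leg $v$, then every $g_i$ vanishes at $c$, and so $\beta_v=0$.
\end{IEEEproof}

\end{document}
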